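\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{example}[Theorem]{Example}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\newcommand{\ci}[3]{#1\perp\!\!\!\perp #2\mid #3}

\begin{document}

\title{\textbf{Necessary and sufficient conditions for representing a DAG as an R-vine with one pair copula per arrow}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed acyclic graphs (DAGs) describe conditional independence, while regular vines (R-vines) describe non-Gaussian dependence through pair copulas. M\"uller and Czado gave sufficient conditions under which a DAG model is contained in a truncated R-vine model. We determine when the passage to the vine loses no conditional independence. Two conditions, on sets of three and four nodes, are necessary and sufficient for a given R-vine to represent a given DAG with one pair copula per arrow. They hold if and only if the two Gaussian models coincide. They also hold if and only if the simplified vine is Markov with respect to the DAG for every choice of positive pair copula densities on the arrows. No topological ordering of the vine is assumed, and the theorem of M\"uller and Czado follows as a corollary. Deciding whether such a vine exists is NP-complete, already for DAGs with at most two parents per node. If additional pair copulas are allowed and the moral graph has bounded degree, a number proportional to the size of any chordal cover of that graph suffices to contain the DAG model.
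\end{abstract}

\section{Introduction}

A multivariate model in many dimensions is manageable only if most of its possible parameters can be left out. A directed acyclic graph (DAG) achieves this through conditional independence, see Lauritzen (1996), but for continuous data it is mostly combined with the Gaussian distribution. A regular vine (R-vine) builds a $d$-dimensional density from $d(d-1)/2$ bivariate copulas of any type, see Bedford and Cooke (2001, 2002) and Aas et al.\ (2009). It is sparse when most of these are the independence copula. One would like to know when the first kind of sparsity can be converted into the second.

M\"uller and Czado (2016) consider DAGs with at most $k$ parents per node, called $k$-DAGs. They assume that every arrow occurs in the first $k$ vine trees and that the diagonal of the R-vine matrix is a reversed topological ordering. Their main theorem states that all later trees may then be filled with independence copulas. This is an inclusion of models. The vine model may be strictly larger, so that a fitted vine violates conditional independences of the DAG from which it was derived.

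Equality of models has been studied for undirected graphs. Hob\ae k Haff et al.\ (2016) relate vines to chordal graphs, and Kov\'acs and Sz\'antai (2017) characterize the cherry trees that come from truncated vines. Closest to our work, Zhu and Kurowicka (2022) consider vines in which every edge above an independence copula also carries one, and show that they correspond to strongly chordal graphs; see also Tran et al.\ (2024). These results do not capture the independences expressed by v-structures. The pair-copula Bayesian networks of Bauer and Czado (2016) do capture them, but their densities may involve integrals. Derumigny et al.\ (2025) show that the usual recursions avoid these integrals precisely when the DAG has neither active cycles nor interfering v-structures.

Our goal is to characterize, for arbitrary DAGs, the R-vines that lose nothing. Theorem~\ref{thm:main} replaces the ordering assumption by two local conditions and strengthens the conclusion in two ways. Every pair that is not an arrow receives the independence copula, in whichever tree it occurs. Conversely, the simplified vine satisfies all conditional independences of the DAG, whatever positive pair copula densities are placed on the arrows. The two conditions are necessary as well as sufficient for each of these conclusions. The theorem of M\"uller and Czado follows by applying ours to a DAG with added arrows. Our theorem also yields non-Gaussian models without integrals for some DAGs that have interfering v-structures. We then show that the existence of a lossless vine is NP-complete to decide for $2$-DAGs. Finally, we bound the number of pair copulas needed to contain an arbitrary DAG model, in terms of the maximal degree and a chordal cover of its moral graph.

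Sections~\ref{sec:vines} and~\ref{sec:dags} collect what we need on R-vines and DAGs. Section~\ref{sec:rep} states and proves the results, and Section~\ref{sec:conclusion} concludes.

\section{R-vines and their clusters}\label{sec:vines}

\subsection{Tree sequences}

Let $V$ be a set of $d$ nodes. An R-vine $\V=(T_1,\dots,T_{d-1})$ consists of a tree $T_1$ on $V$ and of trees $T_{i+1}$ on the edges of $T_i$, where two edges may be joined only if they share an endpoint. The \emph{complete union} of an edge is the set of elements of $V$ from which it is built. We use the following standard facts, see Kurowicka and Cooke (2006, Chapter~4). An edge of $T_i$ has a complete union $D\cup\{a,b\}$ of size $i+1$, and its endpoints have the complete unions $D\cup a$ and $D\cup b$. Here $\{a,b\}$ is the conditioned set and $D$ the conditioning set. Every pair is the conditioned set of exactly one edge. Braces around single nodes are omitted.

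We write $D(a,b)$ for the conditioning set of this edge and $[a,b]=D(a,b)\cup\{a,b\}$. The sets $[a,b]$ and the singletons are the \emph{clusters} of $\V$, and $a,b$ are the \emph{ends} of $[a,b]$. Thus deleting an end of a cluster leaves a cluster. A \emph{sampling order} of a cluster is an ordering of it whose initial segments are all clusters, compare Cooke et al.\ (2015). The next two lemmas are elementary, and related statements appear there and in Zhu and Kurowicka (2022) and Tran et al.\ (2024). We prove them in the form we need.

\begin{Lemma}[Clusters]\label{lem:clusters}\leavevmode
\begin{enumerate}
\item Every set $S$ of at least two nodes lies in a smallest cluster $[S]$. Its ends are uniquely determined and belong to $S$. Nonempty intersections of clusters are clusters. If $B\subseteq A$ are clusters, then $B$ is obtained from $A$ by repeatedly deleting an end.
\item An end $a$ of a cluster $A$ does not lie in $[x,y]$ for $x,y\in A\setminus a$. Among any three nodes, exactly one lies in the conditioning set of the other two.
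\item If $a$ is an end of $A$, then $A\setminus a$ has a sampling order $u_1,\dots,u_m$ with $[a,u_i]=\{a,u_1,\dots,u_i\}$ for all $i$. We call it the \emph{column} of $a$ in $A$.
\item Two sampling orders $\pi,\rho$ of a cluster are connected by a sequence of sampling orders, each obtained from the last by exchanging two consecutive entries. Only pairs that $\pi$ and $\rho$ order differently are exchanged, each of them once. When $u,w$ are exchanged, the entries before them form $D(u,w)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Start from a cluster containing $S$ and delete ends outside $S$ as long as possible. This stops at some $[a,b]\supseteq S$ with $a,b\in S$. Applied to a pair, the argument shows that $[a,b]$ lies in every cluster containing $a$ and $b$. Hence $[a,b]$ is the smallest cluster containing $S$. Any other pair of its elements lies in one of the smaller clusters $[a,b]\setminus a$ and $[a,b]\setminus b$, so the ends are unique. The remaining claims follow by taking for $S$ the intersection, or $B$; for singletons they are immediate.

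(ii) The cluster $A\setminus a$ contains $[x,y]$. For the second claim, apply this to the two ends of the smallest cluster containing the three nodes.

(iii) Suppose that two clusters $B,B'\subseteq A$ contain $a$, and that $x\in B\setminus B'$ and $y\in B'\setminus B$. Then $x\notin[a,y]$, $y\notin[a,x]$ and $a\notin[x,y]$, contradicting (ii). So the clusters between $\{a\}$ and $A$ are nested, and by (i) there is one of each size. They have the form $\{a,u_1,\dots,u_i\}=[a,u_i]$, and deleting the end $a$ leaves clusters.

(iv) Let $A$ be the cluster and $z$ the last entry of $\rho$. Move $z$ step by step to the last position of $\pi$. Each new initial segment is the intersection of an old one with the cluster $A\setminus z$. Continue by induction on $A\setminus z$. If the exchanged entries $u,w$ are preceded by $S$, then $S\cup u$, $S\cup w$ and $S\cup\{u,w\}$ are clusters. By (i), the last of these has the ends $u,w$.
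\end{proof}

By (i), any nested collection of clusters occurs among the initial segments of a sampling order of $V$.

\begin{Lemma}[Adding nodes]\label{lem:add}\leavevmode
\begin{enumerate}
\item An R-vine with sampling order $u_1,\dots,u_m$ can be extended by a new node $v$ with this column. The old clusters remain, and the new ones are $\{v,u_1,\dots,u_i\}$ for $0\le i\le m$.
\item Let $V_i=\{v_1,\dots,v_i\}$ and $V=V_d$. Let $\mathcal F$ be a collection of nonempty subsets of $V$ such that, for each $i$, the sets $F\cap V_i$ with $v_i\in F\in\mathcal F$ are nested. Then some R-vine has all $V_i$ and all members of $\mathcal F$ as clusters.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Regard $T_m$ as a tree with one node. For $i=1,\dots,m$, attach the leaf $\{v,u_1,\dots,u_{i-1}\}$ to the node $\{u_1,\dots,u_i\}$ of $T_i$. For $i\ge2$ these two are edges of $T_{i-1}$ with the common endpoint $\{u_1,\dots,u_{i-1}\}$, as required.

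(ii) Suppose that all nonempty sets $F\cap V_{i-1}$ are clusters of an R-vine on $V_{i-1}$. Those with $v_i\in F$ are initial segments of a sampling order. Add $v_i$ with this column and continue.
\end{proof}

\subsection{Vine densities}

Continuous margins do not affect conditional independence, so we take them to be uniform. Throughout we make the \emph{simplifying assumption}: the pair copulas do not depend on the values of the conditioning variables. All pair copula densities $c_{ab}$ are strictly positive, and we use versions whose one-dimensional sections integrate to one. The vine density is
\begin{equation}\label{eq:density}
f=\prod_{\{a,b\}}c_{ab}\bigl(F_{a|D(a,b)},F_{b|D(a,b)}\bigr).
\end{equation}
With $D=D(a,b)$, its conditional distribution functions satisfy
\begin{equation}\label{eq:h}
F_{a|D\cup b}=h_{ab}\bigl(F_{a|D}\mid F_{b|D}\bigr),\qquad h_{ab}(s\mid t)=\int_0^s c_{ab}(s',t)\,ds',
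\end{equation}
and likewise with the roles of $a$ and $b$ reversed. Each map $h_{ab}(\cdot\mid t)$ is a bijection of $(0,1)$, and it is the identity for the independence copula. The edges inside a cluster form an R-vine, and the product of their factors is the margin of $f$ on that cluster. See Bedford and Cooke (2001) and Aas et al.\ (2009).

If all pair copulas are Gaussian, $f$ is a Gaussian copula, and the parameter of $c_{ab}$ is the partial correlation of $a,b$ given $D(a,b)$. These parameters give a homeomorphism from the positive definite correlation matrices onto $(-1,1)^{d(d-1)/2}$ (Bedford and Cooke, 2002).

\section{Graphical models}\label{sec:dags}

Let $\G=(V,E)$ be a DAG. We write $\pa(v)$ for the parents of $v$, $\fa(v)=\pa(v)\cup v$ for its \emph{family}, and $\G[U]$ for the DAG induced on $U$. A set is \emph{ancestral} if it contains the parents of its members. A \emph{v-structure} is a configuration $a\to c\leftarrow b$ with $a,b$ nonadjacent. The \emph{moral graph} $\G^m$ joins any two nodes that lie in a common family. A chain in $\G$ is \emph{active} given $S$ if each inner node at which its arrows meet head to head is in $S$ or has a descendant in $S$, and no other inner node is in $S$. Two sets are \emph{d-separated} by $S$ if no active chain joins them.

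A density is \emph{Markov} with respect to $\G$ if it is a product of conditional densities of $x_v$ given $x_{\pa(v)}$. Equivalently, in some topological ordering each node is independent of its other predecessors given its parents. Margins on ancestral sets are then Markov with respect to the induced DAG, and d-separation implies conditional independence (Lauritzen, 1996, Section~3.2.2). Conversely, d-separation is \emph{complete}: a conditional independence that holds in every regular Gaussian distribution Markov with respect to $\G$ is a d-separation (Geiger and Pearl, 1990; Spirtes et al., 2000, Chapter~3). We also use the standard rule
\begin{equation}\label{eq:rule}
\ci{A}{B\cup C}{S}\quad\Longleftrightarrow\quad\ci{A}{B}{S}\ \text{ and }\ \ci{A}{C}{S\cup B}.
\end{equation}

\section{Representing DAGs exactly as R-vines}\label{sec:rep}

We first state and prove the characterization. Then we derive the theorem of M\"uller and Czado and give classes of DAGs with exact representations. The last two subsections treat the existence problem and DAGs that need additional pair copulas.

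\subsection{Necessary and sufficient conditions}

Let $\G$ be a DAG and $\V$ an R-vine on the same nodes.

\begin{Definition}[Exact representation]
$\V$ represents $\G$ \emph{exactly} if any two nonadjacent nodes $a,b$ are d-separated by $D(a,b)$.
\end{Definition}

Let $\M(\V,\G)$ be the set of densities \eqref{eq:density} with $c_{ab}\equiv1$ for all nonadjacent $a,b$. Let $\N(\V,\G)$ be the set of correlation matrices of those members whose pair copulas are Gaussian. Let $\N(\G)$ be the set of correlation matrices of regular Gaussian distributions that are Markov with respect to $\G$.

No other placement of independence copulas could reproduce the DAG model. Adjacent nodes are never d-separated. If a nonadjacent pair $a,b$ had a free copula, the vine model would contain $f(x)=c_{ab}(x_a,x_b)$ with $c_{ab}\not\equiv1$, which is not Markov.

The assumptions of M\"uller and Czado for a $k$-DAG read as follows, once the R-vine matrix is completed with the given diagonal, as in their proof.
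\begin{description}
\item[A1] Every arrow is the conditioned set of an edge in $T_1,\dots,T_k$.
\item[A2] Some topological ordering of $\G$ is a sampling order of $\V$.
\end{description}
Our conditions concern all nonadjacent nodes $a,b$.
\begin{description}
\item[B1] A common neighbour $c$ of $a$ and $b$ forms a v-structure $a\to c\leftarrow b$ if and only if $a\in D(b,c)$ or $b\in D(a,c)$.
\item[B2] If $a\to c\leftarrow x$ is a v-structure and $c,x\in\pa(b)$, then $a\notin D(x,b)$.
\end{description}
Only conditioning sets of arrows occur here. Under A1, both conditions can therefore be read off from $T_1,\dots,T_k$.

For the proofs we rewrite them. By Lemma~\ref{lem:clusters}(ii), B1 says that for each common neighbour $c$,
\begin{equation}\label{eq:B1}
c\notin[a,b]\quad\Longleftrightarrow\quad a\to c\leftarrow b.
\end{equation}
In the configuration of B2, this gives $c\in[a,b]$ and $c\notin[a,x]$, so $b\notin[a,x]$. Given B1, condition B2 is thus equivalent to
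\begin{equation}\label{eq:B2}
x\in[a,b]\quad\text{whenever $a\to c\leftarrow x$ is a v-structure and $c,x\in\pa(b)$.}
\end{equation}

\begin{example}[A1 and A2 may lose independences]
Take the $2$-DAG with arrows $1\to2\to4$ and $1\to3\to4$. The D-vine with first tree $1-2-3-4$ satisfies A1 and A2. Its edge $2,3$ must be left free, and the vine model does not impose $\ci{2}{3}{1}$. In fact no R-vine satisfies B1. Otherwise $1\in[2,3]$ and $2,3\in[1,4]$, and only the node $4$ could be an end of $V$.
\end{example}

\begin{Theorem}[Exact representation of DAGs]\label{thm:main}
For a DAG $\G$ and an R-vine $\V$ on the same nodes, the following are equivalent.
\begin{enumerate}
\item B1 and B2 hold.
\item $\V$ represents $\G$ exactly.
\item The Gaussian models coincide: $\N(\V,\G)=\N(\G)$.
\item Every member of $\M(\V,\G)$ is Markov with respect to $\G$. That is, the simplified vine with arbitrary positive pair copula densities on the arrows, and independence copulas elsewhere, is Markov.
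\end{enumerate}
In particular, let $T_1,\dots,T_k$ satisfy A1. If they satisfy B1 and B2, every completion is exact and has only independence copulas after $T_k$. If they do not, no completion is exact.
\end{Theorem}

\begin{example}[An exact representation without A2]\label{ex:six}
Let $1,2$ have no parents, and let
\[
\pa(3)=\{2\},\quad\pa(4)=\{1,2,3\},\quad\pa(5)=\{1,2,4\},\quad\pa(6)=\{1,3,4\}.
\]
Start with node $1$ and add $4,2,3,5,6$ with the columns $(1)$, $(1,4)$, $(1,4,2)$, $(1,4,2,3)$ and $(1,4,3,2,5)$. The nonadjacent pairs occur in the edges
\[
1,2\qquad1,3\qquad3,5|124\qquad2,6|134\qquad5,6|1234,
\]
all of which are d-separations. So the vine is exact and $3$-truncated.

No R-vine satisfies A1 and A2 for this $3$-DAG. By Lemma~\ref{lem:clusters}(iii), they would make $\fa(5)$ and $\fa(6)$ clusters, so that $3\notin[2,4]$ and $2\notin[3,4]$. A2 also gives $4\notin[2,3]$, contradicting Lemma~\ref{lem:clusters}(ii). Moreover, the children $5$ and $6$ of node $4$ share incomparable sets of parents with it. These are interfering v-structures in the sense of Derumigny et al.\ (2025). They occur in every Markov equivalent DAG, since only $2\to3$ can be reversed. Nevertheless, by (iv), formulas \eqref{eq:density} and \eqref{eq:h} give a Markov density with ten freely chosen positive pair copula densities.
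\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}

We use four lemmas. The first two show that the ends of a cluster can be integrated out without creating arrows. Such nodes are called removable by Mokhtarian et al.\ (2021), who characterize them graphically; see also Xie and Geng (2009) on collapsibility.

\begin{Lemma}\label{lem:nested}
Assume B1 and B2. Let $a$ be an end of a cluster $A$ and let $a\in W\subseteq A$. Put $c_0=a$, and let $c_1,\dots,c_r$ be the children of $a$ in $\G[W]$ in topological order. Then, in $\G[W]$,
\[
\fa(c_{i-1})\subseteq\pa(c_i)\qquad(i=1,\dots,r).
\]
In particular, the families of $\G[W]$ that contain $a$ are nested.
\end{Lemma}

\begin{proof}
We have $a\notin[x,y]$ for $x,y\in W\setminus a$. By \eqref{eq:B1}, the child $c_i$ is therefore adjacent to every other neighbour of $a$ in $W$. In particular $c_{i-1}\to c_i$. Let $p\in W\setminus a$ be a parent of $c_{i-1}$. If $p$ is adjacent to $a$, it is adjacent to $c_i$. Otherwise $i\ge2$ and $p\to c_{i-1}\leftarrow a$ is a v-structure with $c_{i-1},a\in\pa(c_i)$. Since $a\notin[p,c_i]$, \eqref{eq:B2} again shows that $p$ is adjacent to $c_i$. Acyclicity gives $p\to c_i$.
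\end{proof}

\begin{Lemma}\label{lem:margin}
Assume B1 and B2. Let $U\subseteq V$, and let $g$ be a positive density that is Markov with respect to $\G[U]$. For each cluster $B$, the margin of $g$ on $B\cap U$ is Markov with respect to $\G[B\cap U]$.
\end{Lemma}

\begin{proof}
We pass from $V$ to $B$ by deleting ends. It suffices to integrate out an end $a\in U$ of a cluster $A$ from a Markov density on $W=A\cap U$. In the notation of Lemma~\ref{lem:nested}, the factors containing $x_a$ are the conditional densities $g_0,\dots,g_r$ of $c_0,\dots,c_r$ given their parents in $\G[W]$. Put $I_i=\int g_0\cdots g_i\,dx_a$. By that lemma, $I_i$ depends only on the variables in $\fa(c_i)\setminus a$. Also $I_0=1$ and $\int I_i\,dx_{c_i}=I_{i-1}$ for $i\ge1$. Hence $I_i/I_{i-1}$ is a conditional density of $c_i$ given $\pa(c_i)\setminus a$, and $I_r=\prod_{i=1}^r I_i/I_{i-1}$ gives the required factorization.
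\end{proof}

\begin{Lemma}\label{lem:gauss}
Statements (i), (ii) and (iii) of Theorem~\ref{thm:main} are equivalent, and they follow from (iv).
\end{Lemma}

\begin{proof}
Assume (i), and let $a,b$ be nonadjacent. By \eqref{eq:B1}, no family of $\G[[a,b]]$ contains both. Lemma~\ref{lem:margin} gives $\ci{a}{b}{D(a,b)}$ for every positive Markov density, and completeness yields (ii).

Assume (ii). The chain $a,c,b$ through a common neighbour is not active given $D(a,b)$, which is \eqref{eq:B1}. In the configuration of B2 we then have $c\in D(a,b)$. The chain $a\to c\leftarrow x\to b$ would be active unless $x\in D(a,b)$. This proves (i).

Both $\N(\V,\G)$ and $\N(\G)$ are closed in the space of positive definite correlation matrices, since each is defined by the vanishing of partial correlations. The first is homeomorphic to $(-1,1)^{|E|}$. The second is homeomorphic to $\mathbb R^{|E|}$: rescale each variable to have conditional variance one given its parents, and take the regression coefficients as coordinates. If one of the two sets is contained in the other, it is open in it by invariance of domain, and so the sets are equal by connectedness. By completeness, (ii) is equivalent to $\N(\G)\subseteq\N(\V,\G)$, and hence to (iii). Finally, (iv) implies the opposite inclusion.
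\end{proof}

It remains to leave the Gaussian family. The difficulty is visible in Example~\ref{ex:six}. The vine states that node $1$ is independent of $2$ and of $3$ separately, whereas the DAG requires independence of the pair. The next lemma supplies such joint statements.

\begin{Lemma}\label{lem:transfer}
Assume B1 and B2, and let $X$ have a density in $\M(\V,\G)$. Let $P$ be a cluster such that $X_P$ is Markov with respect to $\G[P]$. Let $Q\subseteq P$ and $Y\subseteq V\setminus P$. If $\ci{Y}{P\setminus Q}{Q}$ holds throughout the Gaussian model $\N(\V,\G)$, then it holds for $X$.
\end{Lemma}

\begin{proof}
For a sampling order $\pi$ and an entry $u$ with set of predecessors $S$, define the \emph{innovation} $\eta_u^\pi=F_{u|S}(X_u\mid X_S)$. The innovations are independent and uniform, and those of an initial segment determine its variables (Rosenblatt, 1952).

Consider an exchange of $u,w$ as in Lemma~\ref{lem:clusters}(iv). It affects only the innovations of $u$ and $w$. By \eqref{eq:h}, their old and their new pair of innovations are both in bijection with $(F_{u|D(u,w)},F_{w|D(u,w)})$. These bijections depend only on $c_{uw}$, by the simplifying assumption. If $c_{uw}\equiv1$, no innovation changes.

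Let $\mathcal E$ be the $\sigma$-field generated by the innovations of $V\setminus P$ in a sampling order of $V$ that begins with $P$. It is independent of $X_P$. It does not depend on the chosen order, because two such orders are connected by exchanges within $P$ and within $V\setminus P$. It therefore suffices to prove, for each $v\in Y$ separately, that $X_v$ is measurable with respect to $X_Q$ and $\mathcal E$.

The node $v$ is an end of $A=[P\cup v]$, since otherwise both ends, and hence $A$, would lie in $P$. Let $\pi$ be the column of $v$ in $A$. Its restriction to $P$ is a sampling order, by Lemma~\ref{lem:clusters}(i). Extend this restriction to a sampling order $\rho$ of $A\setminus v$ that begins with $P$. The variable $\eta_v=F_{v|A\setminus v}(X_v\mid X_{A\setminus v})$ and all $\eta^\rho_u$ with $u\notin P$ are $\mathcal E$-measurable.

Inverting \eqref{eq:h} along the column writes $X_v$ as a function of $\eta_v$ and of those $\eta_u^\pi$ for which $u$ is adjacent to $v$. Mark these nodes $u$. Now transform $\pi$ into $\rho$ as in Lemma~\ref{lem:clusters}(iv). Whenever a marked node is exchanged with one of its neighbours in $\G$, mark that neighbour too. At every stage, $X_v$ is a function of $\eta_v$ and the current innovations of the marked nodes. No pair inside $P$ is ever exchanged. We must show that $\eta^\rho_u$ is a function of $X_Q$ for every marked $u\in P$.

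First consider the Gaussian model. Write $Z$ for the normal scores of the variables and $\zeta$ for the normal scores of the innovations, which are standardized regression residuals. For $u\in P$, the expression of $\zeta_u^\rho$ in terms of $Z_P$ involves only the parameters of pairs inside $P$. We claim that for all values of these parameters,
\begin{equation}\label{eq:span}
\zeta_u^\rho\in\operatorname{span}Z_Q\qquad\text{for every marked }u\in P.
\end{equation}
We use induction on the time at which $u$ is first marked. Tracing the marks back gives distinct nodes $u_0,\dots,u_l=u$, where $u_0$ is adjacent to $v$ and $u_s$ is first marked by its exchange with $u_{s-1}$. These exchanges occur in the order $s=1,\dots,l$. The pairs $\{v,u_0\}$ and $\{u_{s-1},u_s\}$ are adjacent in $\G$, and none lies inside $P$. Give them the parameter $1/2$, and give all other pairs not inside $P$ the parameter $0$. Then
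\[
Z_v=\tfrac12\zeta^\pi_{u_0}+\tfrac{\sqrt3}{2}\zeta_v.
\]
An exchange with parameter $\theta$ transforms the two residuals by an orthogonal matrix with entries $\pm\theta$ and $\pm\sqrt{1-\theta^2}$. Only our $l$ exchanges have any effect, and the $s$-th passes a nonzero coefficient from $u_{s-1}$ to $u_s$. Hence $Z_v=\sum_s\alpha_s\zeta^\rho_{u_s}+\frac{\sqrt3}{2}\zeta_v$ with $\alpha_l\ne0$, and
\[
\mathbb E(Z_v\mid Z_P)=\sum_{s:\,u_s\in P}\alpha_s\zeta^\rho_{u_s}.
\]
The left side lies in $\operatorname{span}Z_Q$ by hypothesis. So do the terms with $s<l$, by induction. This proves \eqref{eq:span}.

Let $u\in P$ be marked, and let $S\subseteq P$ be its set of predecessors in $\rho$. The residual $\zeta^\rho_u$ is a nonzero multiple of $Z_u-\mathbb E(Z_u\mid Z_S)$. So \eqref{eq:span} says that $u\in Q$ and $\ci{u}{S\setminus Q}{S\cap Q}$. The vine on $P$ satisfies B1 and B2 for $\G[P]$. By Lemma~\ref{lem:gauss}, this independence therefore holds throughout $\N(\G[P])$, and it is a d-separation in $\G[P]$. Hence it also holds for $X_P$, and $\eta^\rho_u$ is a function of $X_Q$.
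\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:gauss}, only (i)$\Rightarrow$(iv) remains. We use induction on $d$, the case $d=1$ being trivial. Let $X$ have a density in $\M(\V,\G)$, and let $a$ be an end of $V$. By induction, $X_{V\setminus a}$ is Markov with respect to $\G[V\setminus a]$. By Lemma~\ref{lem:margin}, $X_B$ is then Markov with respect to $\G[B]$ for every cluster $B\subseteq V\setminus a$.

Let $c_0=a$, let $c_1,\dots,c_r$ be its children in topological order, and put $K_i=\fa(c_i)$. For $i<r$, let $U_i$ be obtained from $V$ by deleting $c_{i+1}$ and its descendants, and put $U_r=V$. By Lemma~\ref{lem:nested}, the sets $K_i$ increase, the ancestral sets $U_i$ increase, and $K_i\subseteq U_i$.

Every family of $\G[U_i]$ containing $a$ lies in $K_i$. More generally:
\begin{itemize}
\item[$(*)$] If $y\in U_i$ is adjacent to $a$, then every family of $\G[[a,y]\cap U_i]$ containing $y$ lies in $K_i$.
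\end{itemize}
Indeed, $y$ is an end of $[a,y]$, so these families are nested by Lemma~\ref{lem:nested}. One of them contains $a$, and hence so does the largest.

We prove, by downward induction on $i$, that $X$ satisfies
\begin{equation}\label{eq:claim}
\ci{a}{U_i\setminus K_i}{K_i\setminus a}\qquad(i=0,\dots,r).
\end{equation}

\emph{Step 1: the case $i=r$.} By \eqref{eq:h}, the conditional distribution of $X_a$ given all other variables depends on them only through $F_{y|D(a,y)}$, for the neighbours $y$ of $a$. The margin on the cluster $[a,y]\setminus a$ is Markov. By $(*)$, the function $F_{y|D(a,y)}$ therefore involves only variables in $K_r$. This gives \eqref{eq:claim} for $i=r$.

\emph{Step 2: reduction to the parents of $c_{i+1}$.} Assume \eqref{eq:claim} for $i+1$. Put $c=c_{i+1}$, $R=U_i\setminus\pa(c)$ and $N=\pa(c)\setminus K_i$. The Markov property on $V\setminus a$ gives $\ci{c}{R}{\pa(c)\setminus a}$, and the assumption gives $\ci{a}{R}{\fa(c)\setminus a}$. By \eqref{eq:rule},
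\begin{equation}\label{eq:pair}
\ci{\{a,c\}}{R}{\pa(c)\setminus a}.
\end{equation}
Since $U_i\setminus K_i=N\cup R$, it remains to show
\begin{equation}\label{eq:N}
\ci{a}{N}{K_i\setminus a}.
\end{equation}
We may assume $N\ne\emptyset$.

\emph{Step 3: a cluster containing $N$.} Put $C=\{c_{i+1},\dots,c_r\}$. Let $P$ consist of the entries of the column of $a$ in $V$ that precede all members of $C$. A node $e\in N$ is not adjacent to $a$, and every member of $C$ is a common child of $a$ and $e$. By \eqref{eq:B1}, $[a,e]$ avoids $C$. Thus $N\subseteq P$, and both $P$ and $P\cup a$ are clusters.

We also have $P\subseteq U_i$. Otherwise take $z\in P\setminus U_i$ and a shortest directed path from $C$ to $z$, and put $a$ in front of it. On the resulting path, nodes two steps apart are nonadjacent. By \eqref{eq:B1}, each inner node lies in the cluster of its two neighbours on the path. So the smallest cluster containing the path has the ends $a$ and $z$. But $[a,z]\subseteq P\cup a$ avoids $C$, a contradiction.

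\emph{Step 4: proof of \eqref{eq:N}.} Put $Y=K_i\setminus P$ and $Q=K_i\cap P$. List $V$ by inserting $a$ into its column directly after $P$. For $y\in Y$, the initial segment $B_y$ ending in $y$ is a cluster: it is $P\cup a$ if $y=a$, and $[a,y]$ otherwise. In the second case it contains a member of $C$, which is a common child of $a$ and $y$. So $y$ is adjacent to $a$ by \eqref{eq:B1}, and $(*)$ applies. In both cases, all families of $\G[B_y\cap U_i]$ containing $y$ lie in $K_i$.

Let $g$ be a Gaussian density that is Markov with respect to $\G$. Its margin on the ancestral set $U_i$ is Markov, and by Lemma~\ref{lem:margin} so is its margin on $B_y\cap U_i$. Hence the conditional density of $y$ given its predecessors in $U_i$ involves only variables in $K_i$. As $K_i\subseteq P\cup Y\subseteq U_i$, it equals the conditional density of $y$ given its predecessors in $P\cup Y$. Multiplying over $y\in Y$ shows that $g(x_Y\mid x_P)$ involves only $x_{K_i}$. Thus $\ci{Y}{P\setminus Q}{Q}$ holds throughout $\N(\G)=\N(\V,\G)$.

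By Lemma~\ref{lem:transfer}, it holds for $X$. Since $a\in Y$ and $N\subseteq P\setminus Q$, rule \eqref{eq:rule} yields \eqref{eq:N}. This completes the proof of \eqref{eq:claim}, and of \eqref{eq:pair} for all $i<r$.

\emph{Step 5: the Markov property.} Choose a topological ordering that begins with $U_0$, with $a$ last in $U_0$, and continues with $U_i\setminus U_{i-1}$ for $i=1,\dots,r$, each time starting with $c_i$. We check that each node is independent of its other predecessors given its parents. For the nodes before $a$, this follows from the Markov property on $V\setminus a$. For $a$ it is \eqref{eq:claim} with $i=0$, and for $c_1,\dots,c_r$ it follows from \eqref{eq:pair}. Any other node $v$ lies in some $U_i\setminus U_{i-1}$ and is not a child of $a$. Its set of predecessors $S$ satisfies $K_i\subseteq S\subseteq U_i$, so \eqref{eq:claim} gives $\ci{v}{a}{S\setminus a}$. Together with the Markov property on $V\setminus a$ and \eqref{eq:rule}, this is the required statement for $v$.
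\end{proof}

\subsection{Classes of DAGs with exact representations}

\begin{Corollary}[Families as clusters]\label{cor:families}
If all families and all nonempty parent sets of a $k$-DAG are clusters of $\V$, then $\V$ is exact and $k$-truncated.
\end{Corollary}

\begin{proof}
Let $a,b$ be nonadjacent with common neighbour $c$. If $a\to c\leftarrow b$, then $[a,b]\subseteq\pa(c)$ avoids $c$. Otherwise we may assume $c\to b$. Then $[b,c]\subseteq\fa(b)$ avoids $a$. One of $\fa(a)$ and $\fa(c)$ contains $[a,c]$, and neither contains $b$. So $c\in[a,b]$ by Lemma~\ref{lem:clusters}(ii), which proves \eqref{eq:B1}. B2 holds because $[x,b]\subseteq\fa(b)$. A1 holds because families have at most $k+1$ elements.
\end{proof}

\begin{Corollary}[M\"uller and Czado]
Under A1 and A2, every edge of $T_{k+1},\dots,T_{d-1}$ is a d-separation in $\G$.
\end{Corollary}

\begin{proof}
Let $v_1,\dots,v_d$ be the ordering in A2. Define $\G'$ by taking as parents of $v_j$ the first $\min(k,j-1)$ entries of its column in $\{v_1,\dots,v_j\}$. By Corollary~\ref{cor:families}, $\V$ is exact for $\G'$. The adjacent pairs of $\G'$ are the conditioned sets of $T_1,\dots,T_k$. So $\G$ is a subgraph of $\G'$ by A1, and every d-separation in $\G'$ holds in $\G$.
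\end{proof}

\begin{Corollary}[Polytrees and transitive DAGs]\leavevmode
\begin{enumerate}
\item A $k$-DAG whose skeleton is a forest has an exact $k$-truncated representation.
\item A DAG in which every ancestor of a node is a parent of it has an exact representation by a C-vine.
\end{enumerate}
\end{Corollary}

\begin{proof}
(i) By traversing the forest, list the families so that each meets the union of the earlier ones in at most one node. Order the nodes by first appearance. Suppose $v_i$ first appears in $\fa(c)$. Then any other family containing $v_i$ meets $V_i$ only in $v_i$, and $\pa(c)\subseteq\fa(c)$. So Lemma~\ref{lem:add}(ii) applies to the families and nonempty parent sets, and Corollary~\ref{cor:families} concludes.

(ii) For a topological ordering, take the C-vine with $D(v_i,v_j)=\{v_1,\dots,v_{i-1}\}$ for $i<j$. Common parents of $v_i,v_j$ lie in this set and common children do not. There is no path $a\to c\to b$ with $a,b$ nonadjacent. So \eqref{eq:B1} holds and B2 is void.
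\end{proof}

\subsection{Deciding whether an exact representation exists}

Every $1$-DAG has an exact representation, by the last corollary. For the undirected models of Zhu and Kurowicka (2022), existence amounts to strong chordality, which can be tested in polynomial time (Farber, 1983). In the presence of v-structures the situation changes.

\begin{Theorem}[Existence]\label{thm:np}
Deciding whether a DAG has an exact R-vine representation is NP-complete, even for $2$-DAGs in which every directed path has at most two arrows.
\end{Theorem}

\begin{proof}
B1 and B2 can be checked in polynomial time for a given vine. For hardness, consider constraints $(i,j\,|\,l)$ on distinct elements of $\{1,\dots,n\}$, read as ``$l$ is not between $i$ and $j$''. It is NP-hard to decide whether some linear order satisfies a given list of them. Indeed, ``$j$ is between $i$ and $l$'' is the conjunction of $(i,j\,|\,l)$ and $(j,l\,|\,i)$, and the problem for betweenness constraints is NP-complete (Opatrny, 1979).

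For each $i$, create an arrow $p_i\to q_i$ and put $e_i=\{p_i,q_i\}$. For each constraint $(i,j\,|\,l)$, create a node $u$ with parents $p_i,p_j$. To \emph{test} a pair means to add a childless node with exactly this pair as parents. Test all pairs of nodes from different sets $e_i$. For each constraint, also test $\{u,p_l\}$ and $\{u,q_l\}$. The resulting DAG has the stated form. It has no triangles, so B2 is void.

\emph{From a vine to an order.} Let $\V$ be exact. Let $e=\{a,a'\}$ and $e'=\{b,b'\}$ be disjoint arrows such that all four pairs between them are tested. We claim that the pair of ends of $[e\cup e']$ is $e$ or $e'$. Otherwise we may assume that it is $\{a,b\}$. Let $s$ be the test node of this pair. By \eqref{eq:B1}, $s\notin[a,b]$, so by symmetry we may assume $a\in[s,b]$. Then $b'\in[a,b]\subseteq[s,b]$. But \eqref{eq:B1} also gives $b\in[s,b']$, contradicting Lemma~\ref{lem:clusters}(ii).

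Hence the distinct clusters $[e_1],\dots,[e_n]$ are linearly ordered by inclusion. Suppose that this order violates the constraint with node $u$, say $[e_i]\subset[e_l]\subset[e_j]$. From $q_j\leftarrow p_j\to u$ we get $p_j\in[q_j,u]$, so $u\notin[e_j]$ and $u\notin[e_l]$. By the claim, the ends of $[\{p_i,u\}\cup e_l]$ are $p_i$ and $u$. This contradicts $p_i\in[e_l]$.

\emph{From an order to a vine.} Suppose that $1<\dots<n$ satisfies the constraints. We add the nodes in a topological order, using Lemma~\ref{lem:add}(i). Common children then automatically satisfy \eqref{eq:B1}. For the other common neighbours, it suffices that in each new column no parent of the new node is preceded by one of its own neighbours.

The nodes other than tests are added in stages $j=1,\dots,n$. Let $W_j$ be the set of nodes present before stage $j$; it is a cluster or empty. In stage $j$, first add $p_j$ with any column. Then add $q_j$ with a column that ends in $p_j$. Then add each constraint node $u$ with parents $p_i,p_j$, $i<j$, using a column with the initial segments
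\[
W_i\subset W_i\cup p_i\subset W_j\subset W_j\cup p_j.
\]
Put $B(p_j)=B(q_j)=W_j$, and $B(u)=W_i$ for $u$ as above. For each of these nodes $y$, the set $B(y)\cup y$ is a cluster and $B(y)$ contains no neighbour of $y$. Thus the columns so far have the required property.

The test nodes come last. Each tested pair can be named $x,y$ so that $x\in B(y)$. This is clear for two sets $e_i,e_j$. For a constraint with $i<j$, either $l<i$ and $e_l\subseteq B(u)$, or $l>j$ and $u\in W_l$. A column with the initial segments $\{x\}\subseteq B(y)\subset B(y)\cup y$ has the required property. So B1 holds, and the vine is exact by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Representing arbitrary DAGs as sparse R-vines}

When their assumptions fail, M\"uller and Czado select a vine heuristically and assign the independence copula to every d-separated edge. An exact representation of an auxiliary DAG gives a guarantee for the number of remaining edges. A \emph{chordal cover} of $\G^m$ is a chordal graph on $V$ containing it. The proof uses intersection graphs of vertical paths in a rooted forest. These are strongly chordal (Farber, 1983) and underlie the special treewidth of Courcelle (2012), who bounds it in terms of treewidth and maximal degree.

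\begin{Theorem}[Number of pair copulas]\label{thm:sparse}
Let $\G^m$ have maximal degree $\Delta$ and a chordal cover with $m$ edges. Then there is an R-vine in which all but at most $(\Delta+1)^2(m+d)$ edges are d-separations in $\G$.
\end{Theorem}

\begin{proof}
Number the nodes so that the set $S(x)$ of lower numbered neighbours of $x$ in the cover is complete. Then $\sum_x|S(x)|=m$. Form a rooted forest by attaching $x$ below the highest numbered element $x'$ of $S(x)$, if there is one. We have $S(x)\setminus x'\subseteq S(x')$. Hence each $u\in S(v)$ lies above $v$, and it belongs to $S(x)$ for every $x\ne u$ on the path between them.

Let $t(v)$ be the lowest numbered node among $v$ and its neighbours in $\G^m$. Let $B_x$ be the set of all $v$ for which $x$ lies on the path from $t(v)$ down to $v$. If $u,v$ are adjacent in $\G^m$ and $u\in S(v)$, then $u,v\in B_u$. Each $v\in B_x$ has $t(v)\in S(x)\cup x$, and $t$ takes each value at most $\Delta+1$ times. Therefore $|B_x|\le(\Delta+1)(|S(x)|+1)$.

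List the nodes as $v_1,\dots,v_d$ by nondecreasing number of $t(v)$. As $x$ moves from $t(v_i)$ down to $v_i$, the set $B_x\cap V_i$ can only shrink, because the paths of its members start at or above $t(v_i)$. By Lemma~\ref{lem:add}(ii), some R-vine has all $B_x$ and all $V_i$ as clusters. Define $\G'$ by giving $v_i$ the parents $B_{t(v_i)}\cap V_{i-1}$. By Corollary~\ref{cor:families}, the vine is exact for $\G'$. The number of arrows of $\G'$ is at most
\[
\sum_v|B_{t(v)}|\le(\Delta+1)\sum_x|B_x|\le(\Delta+1)^2(m+d).
\]

Two nodes are adjacent in $\G'$ exactly when they lie in a common $B_x$. So $\G'$ has no v-structures, and its skeleton contains $\G^m$. A density that is Markov with respect to $\G$ factorizes over complete sets of this skeleton. For a DAG without v-structures, such a factorization is equivalent to the Markov property (Lauritzen, 1996, Section~3.2.2). By completeness, every d-separation in $\G'$ therefore holds in $\G$.
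\end{proof}

Planar graphs have chordal covers with $O(d\log d)$ edges (Lipton et al., 1979). So $O(d\log d)$ pair copulas suffice if $\G^m$ is planar and of bounded degree. An example is the square lattice in which the parents of a site are its left and lower neighbours.

Some dependence on $\Delta$ is unavoidable. Take a complete DAG on $n$ nodes and give each pair $x,y$ a child $w_{xy}$ of its own. The moral graph is chordal and $m+d=O(n^2)$. In any vine, each triple of the $n$ nodes can be named so that $z\in D(x,y)$. By Lemma~\ref{lem:clusters}(ii), $D(w_{xy},z)$ cannot contain both $x$ and $y$, so it does not d-separate $w_{xy}$ from $z$. Thus at least $\binom n3$ pair copulas are needed.

\section{Conclusion}\label{sec:conclusion}

Two local conditions on the conditioning sets of the arrows decide whether an R-vine represents a DAG without loss. Under them the Gaussian models agree. Replacing the Gaussian pair copulas by any others with positive densities preserves the directed Markov property. This last statement uses the simplifying assumption, and it does not say that every non-Gaussian Markov density is a simplified vine. Finding an exact vine is NP-hard from two parents on, although polytrees and transitive DAGs always have one. For other DAGs, Theorem~\ref{thm:sparse} bounds the size of a vine model that contains the DAG model. We leave open whether its factor $(\Delta+1)^2$ can be replaced by one that is linear in $\Delta$.

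\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Aas, K., C. Czado, A. Frigessi and H. Bakken (2009). Pair-copula constructions of multiple dependence. \emph{Insurance Math. Econom.} 44, 182--198.
\item Bauer, A. and C. Czado (2016). Pair-copula Bayesian networks. \emph{J. Comput. Graph. Statist.} 25, 1248--1271.
\item Bedford, T. and R. M. Cooke (2001). Probability density decomposition for conditionally dependent random variables modeled by vines. \emph{Ann. Math. Artif. Intell.} 32, 245--268.
\item Bedford, T. and R. M. Cooke (2002). Vines: a new graphical model for dependent random variables. \emph{Ann. Statist.} 30, 1031--1068.
\item Cooke, R. M., D. Kurowicka and K. Wilson (2015). Sampling, conditionalizing, counting, merging, searching regular vines. \emph{J. Multivariate Anal.} 138, 4--18.
\item Courcelle, B. (2012). On the model-checking of monadic second-order formulas with edge set quantifications. \emph{Discrete Appl. Math.} 160, 866--887.
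\item Derumigny, A., N. Horsman and D. Kurowicka (2025). Restrictions of PCBNs for integration-free computations. arXiv:2510.03518.
\item Farber, M. (1983). Characterizations of strongly chordal graphs. \emph{Discrete Math.} 43, 173--189.
\item Geiger, D. and J. Pearl (1990). On the logic of causal models. In \emph{Uncertainty in Artificial Intelligence 4}, 3--14. North-Holland.
\item Hob\ae k Haff, I., K. Aas, A. Frigessi and V. Lacal (2016). Structure learning in Bayesian networks using regular vines. \emph{Comput. Statist. Data Anal.} 101, 186--208.
\item Kov\'acs, E. and T. Sz\'antai (2017). On the connection between cherry-tree copulas and truncated R-vine copulas. \emph{Kybernetika} 53, 437--460.
\item Kurowicka, D. and R. M. Cooke (2006). \emph{Uncertainty Analysis with High Dimensional Dependence Modelling}. Wiley.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
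\item Lipton, R. J., D. J. Rose and R. E. Tarjan (1979). Generalized nested dissection. \emph{SIAM J. Numer. Anal.} 16, 346--358.
\item Mokhtarian, E., S. Akbari, A. Ghassami and N. Kiyavash (2021). A recursive Markov boundary-based approach to causal structure learning. \emph{Proc. Mach. Learn. Res.} 150, 26--54.
\item M\"uller, D. and C. Czado (2016). Representing sparse Gaussian DAGs as sparse R-vines allowing for non-Gaussian dependence. arXiv:1604.04202.
\item Opatrny, J. (1979). Total ordering problem. \emph{SIAM J. Comput.} 8, 111--114.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 470--472.
\item Spirtes, P., C. Glymour and R. Scheines (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.
\item Tran, H. M., T. N. Tran and S. Tsujie (2024). Vines and MAT-labeled graphs. \emph{Forum Math. Sigma} 12; arXiv:2311.17793.
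\item Xie, X. and Z. Geng (2009). Collapsibility for directed acyclic graphs. \emph{Scand. J. Statist.} 36, 185--203.
\item Zhu, K. and D. Kurowicka (2022). Regular vines with strongly chordal pattern of (conditional) independence. \emph{Comput. Statist. Data Anal.} 172, 107461.
\end{list}

\end{document}
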